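# On Replacing an Exact Follower by Greedy Followers in Zero-Sum Bilevel Knapsack Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the robust model of Zare, Prokopyev and Sauré, a leader hedges against a list of algorithms that her follower might use. We ask how many greedy algorithms the list needs in order to protect her also against an exact follower who is not on it. For zero-sum bilevel knapsack problems with $n$ items, her worst-case loss is determined by the fraction $\rho$ of the knapsack optimum that the best listed algorithm always earns. Two classical greedy rules give $\rho=1/2$. For rules fixed before the knapsack constraint is known, we show that $\Theta(\log n)$ rules are necessary and sufficient for every fixed $\rho\in(1/2,2/3)$. No list of rules that rank items by profit and weight alone exceeds $2/3+1/n$ for $n\ge5$. If the rules may depend on the constraint, a bounded number suffices for every $\rho<2/3$ and for no $\rho>2/3$. If they may also depend on item indices, then for small fixed $\varepsilon$ the worst-case number needed for $\rho=1-\varepsilon$ is $n^{\Theta(\log(1/\varepsilon))}$, whereas partial enumeration uses $n^{\Theta(1/\varepsilon)}$.

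*Key words:* Bilevel Optimization, Inexact Follower, Greedy Heuristics, Knapsack Problem, Algorithm Portfolios

## 1. Introduction

**Motivation.** Zare et al. (2020) model a follower as an unknown member of a known finite list $\mathcal H$ of algorithms. In their robust model, the leader minimizes her worst outcome over the list. Their main application has a 0–1 knapsack problem at the lower level, and the list in their experiments consists of an exact method, greedy by profit, and greedy by profit-to-weight ratio.

These members differ in their cost to the leader. Each greedy follower adds polynomially many constraints to a single-level model, while the exact follower calls for a cutting-plane procedure. She may therefore wish to drop the exact follower and list more greedy ones. In a defender-attacker setting, this amounts to testing a defense against a panel of simple attackers. How large must the panel be before the test says something about a sophisticated attacker?

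**Objectives and assumptions.** We study this question for zero-sum problems, in which the follower's profit is the leader's damage. A greedy follower rates each item separately, scans the items in order of rating, and packs every profitable item that fits. The ratings are arbitrary. The list may be fixed in advance or tailored to the weights and capacity, which the leader's decision does not affect. Our results concern the size of the list, and we make no claim about the time needed to solve the resulting robust problem.

**Main contributions.** First, we show that the leader's worst-case relative loss is exactly $1/\rho-1$, where $\rho$ is the best guarantee of the list on the given knapsack constraint. The two greedy rules of Zare et al. (2020) have the classical guarantee $1/2$. We prove that no finite list does better on instances of all sizes. More precisely, the best guarantee $\rho_k(n)$ of $k\ge10$ rules fixed in advance satisfies

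$$\frac12+\frac{(8n)^{-1/(k-9)}}{2000}\;\le\;\rho_k(n)\;\le\;\frac12+6\,n^{-1/(k+1)}. \tag{1}$$

Moreover, $O(\log n)$ rules reach any fixed guarantee below $2/3$.

Second, we study tailored lists. Knowing the capacity removes the factor $\log n$, but $2/3$ remains the limit for lists of bounded size. Near $\rho=1$ we determine the exponent of $n$ up to a constant factor. The upper bound rests on the observation that all the weight thresholds describing an optimal selection of large items, after their profits are rounded, are signed sums of $O(\log(1/\varepsilon))$ item weights. Table 1 summarizes the results.

**Table 1.** Number of greedy rules for a fixed guarantee $\rho$, as $n\to\infty$.

| Guarantee | List fixed in advance | List tailored to the constraint |
|---|---|---|
| $\rho=1/2$ | 2 suffice (classical) | 2 suffice (classical) |
| $1/2<\rho<2/3$ | $\Theta(\log n)$ | $O(1)$ |
| $\rho>2/3$ | $\Omega(\log n)$; rules must use indices | $\Omega(\log n)$; rules must use indices |
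| $\rho=1-\varepsilon$, $\varepsilon$ small | $n^{O(1/\varepsilon)}$ (Sahni 1975) | $n^{\Theta(\log(1/\varepsilon))}$ |

The closest earlier construction is the partial enumeration scheme of Sahni (1975). Placing at most $m$ specified items first and ordering the others by ratio is a greedy rule, and these $O(n^m)$ rules have guarantee $m/(m+1)$. Kohli and Krishnamurti (1995) analyze combinations of particular greedy heuristics for the unbounded knapsack problem, where the ratio and total-value heuristics jointly achieve $2/3$. Disser et al. (2017) construct one order that is good for every capacity, but it depends on the whole profit vector. We are not aware of earlier lower bounds for arbitrary lists of knapsack rating rules.

Each of our rules is a greedy fixed-priority algorithm in the sense of Borodin et al. (2003). Priority algorithms with branching or advice are studied by Alekhnovich et al. (2011), whose results include exponential lower bounds for exact knapsack, and by Borodin et al. (2020). Those algorithms may reject an item that fits, which a greedy follower cannot do. Gupta et al. (2023) study a similar trade-off between size and quality for portfolios of solutions. In bilevel optimization, Pferschy et al. (2018) consider a single greedy follower, and Shi et al. (2023) bound the exact problem by means of locally optimal followers.

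Our proofs borrow profit rounding from Ibarra and Kim (1975), shifted grids from Hochbaum and Maass (1985), and the exchange of subsets with equal sums from Eisenbrand and Shmonin (2006).

**Organization of the paper.** Section 2 defines the model, and Section 3 relates guarantees to the leader's loss. Sections 4 and 5 treat lists fixed in advance and tailored lists, respectively. Section 6 concludes. All proofs are in the appendix.

## 2. Modeling Framework for Greedy Followers

A knapsack instance consists of profits $c\in\mathbb R^n$ and a *constraint* $(w,d)$, with weights $w\in\mathbb R^n_{>0}$ and capacity $d>0$. Its optimal value is $\mathrm{OPT}(c)$. We write $c(X)=\sum_{i\in X}c_i$, and similarly for other vectors. The *ratio* of item $i$ is $r_i=c_i/w_i$.

**Definition 1.** A *greedy rule* $h$ is a strict total order on the triples (index, profit, weight). On a given instance, it discards the items of nonpositive profit, scans the others in this order, and packs each item that fits. Its profit is $v_h(c)$.

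This covers all hierarchies of rating functions in Zare et al. (2020, Section 4.2), with any remaining ties broken by index. Discarding unprofitable items is part of their Assumption A5.

A rule is *anonymous* if it is induced by a total order on the pairs (profit, weight), with indices used only to order identical items. It is *monotone* if raising an item's profit or lowering its weight never moves it later.

**Definition 2.** A list $\mathcal H$ has *guarantee* $\rho$ on $(w,d)$ if $\max_{h\in\mathcal H}v_h(c)\ge\rho\,\mathrm{OPT}(c)$ for every $c$.

An *oblivious* list must achieve its guarantee on every constraint with $n$ items. A *tailored* list is chosen for one constraint.

The leader selects $\mathbf y\in\mathcal Y$, which determines the profits through an affine map $c(\mathbf y)$. We make two assumptions.

**Assumption A1:** The leader's objective is $c(\mathbf y)^\top\mathbf x+t(\mathbf y)$, where $\mathbf x$ is the follower's packing and $t(\mathbf y)\ge0$ is the cost of her decision.

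Her problems against the exact follower and against the list are then

$$[\mathbf{BKP}]\qquad f^*=\min_{\mathbf y\in\mathcal Y}F(\mathbf y),\qquad F(\mathbf y):=\mathrm{OPT}(c(\mathbf y))+t(\mathbf y),$$

$$[\mathbf{RBP}]\qquad z^*_{\mathcal H}=\min_{\mathbf y\in\mathcal Y}F_{\mathcal H}(\mathbf y),\qquad F_{\mathcal H}(\mathbf y):=\max_{h\in\mathcal H}v_h(c(\mathbf y))+t(\mathbf y).$$

**Assumption A2:** Both minima are attained.

## 3. Leader's Loss from Omitting the Exact Follower

Suppose that the leader implements an optimal solution $\mathbf y_{\mathcal H}$ of **RBP** and the follower turns out to be exact. Her loss, in the sense of Zare et al. (2020, Definition 2), is $\Delta=F(\mathbf y_{\mathcal H})-f^*$.

**Proposition 1.** *Let $0<\rho\le1$. If $\mathcal H$ has guarantee $\rho$ on $(w,d)$, then under A1 and A2,*

$$z^*_{\mathcal H}\le f^*\le F(\mathbf y_{\mathcal H})\le z^*_{\mathcal H}/\rho,\qquad\text{and hence}\qquad\Delta\le(1/\rho-1)f^*.$$

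*Otherwise, some instance with constraint $(w,d)$, one binary leader variable and $t=0$ has $\Delta>(1/\rho-1)f^*$.*

The first part is the standard transfer of an approximation through a min-max problem; see, e.g., Weninger (2026). By the second part, each of our impossibility results is also a lower bound on the leader's worst-case loss.

**Example 1.** Let $d=110$. For $y=0$, there is one item with (profit, weight) equal to $(10,100)$, one with $(2,10)$, and ten with $(1,1)$. For $y=1$, the first item has profit $13$ and the others have profit $0$. At $y=0$, greedy by profit and greedy by ratio both earn $12$, so a leader who hedges against them selects $y=0$. An exact follower then earns $20$, although $f^*=13$. ■

## 4. Oblivious Lists

Let $\rho_k(n)$ be the supremum of the guarantees of oblivious lists of at most $k$ rules.

### 4.1. Limits of short lists

In Example 1, one rule packs too much before the large item, and the other wastes the space left after it. Every short list has an instance on which each of its rules makes one of these two mistakes.

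**Proposition 2.** *For all $k,n\ge1$, we have $\rho_k(n)\le\frac12+6n^{-1/(k+1)}$.*

The rules here need not be anonymous, monotone or computable.

### 4.2. Constructing good lists

For $\Lambda>1$ and an *offset* $\theta>0$, let $\lfloor x\rfloor_{\theta,\Lambda}$ be the largest number $\theta\Lambda^z\le x$ with $z\in\mathbb Z$. We use the following rules.

- The *profit rule* and the *ratio rule* order items by decreasing $c_i$ and $r_i$, respectively.
- The *class rule* $C(\theta,\Lambda)$ orders items by decreasing $\lfloor c_i\rfloor_{\theta,\Lambda}$, and then by increasing weight.
- The *threshold rule* $T(\theta,\mu,\nu)$, where $\mu,\nu>1$, has period $\Lambda=\mu\nu$. It splits the profit axis into the intervals $[\theta\Lambda^z/\nu,\theta\Lambda^z)$ and $[\theta\Lambda^z,\mu\theta\Lambda^z)$, $z\in\mathbb Z$, and scans higher intervals first. It uses decreasing ratio in intervals of the first kind and increasing weight in those of the second.

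Throughout, remaining ties are broken by higher profit, then lower weight, then index. All of the above rules are anonymous and monotone.

The offsets $\theta$ and $\theta\Lambda$ define the same rule. A *family with step* $\sigma>1$ consists of the $\lceil\log\Lambda/\log\sigma\rceil$ rules with $\theta=1,\sigma,\sigma^2,\dots$ It has the following property:

$$\text{for every }a>0,\text{ some rule of the family has an offset in }(a/\sigma,\,a]. \tag{2}$$

The first lemma is the usual bound for the ratio rule, in the form that we need.

**Lemma 1.** *Let $P$ and $Q$ be sets of weight at most $R$, and let $q$ be an item with $c_q>0$ and $w(P)+w_q>R>0$. Suppose that the items of $P$ have ratio at least $r_q$ and those of $Q\setminus P$ have ratio at most $r_q$. Then*

$$c(Q)\le c(P)+r_q\,(R-w(P)). \tag{3}$$

*Consequently, (a) $c(P)\ge c(Q)-c_q$, and (b) $c(P)\ge c(Q)\,w(P)/R$.*

The lemma applies when a set containing $Q$ is scanned by ratio with capacity $R$, where $q$ is the first rejected item of $Q$ and $P$ is the set packed before $q$. Such a scan therefore always earns at least $c(Q)-\max_{i\in Q}c_i$, with an empty maximum read as zero.

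**Lemma 2.** *Suppose that all profits are below $\mu\theta$ and that no two items of profit at least $\theta$ fit together. Let $S\cup\{b\}$ be a feasible set of profitable items, with $b\notin S$ and $c_b\ge\theta$. Then $T(\theta,\mu,\nu)$ earns at least*

$$\theta+c(S)-\max_{i\in S}c_i-n\theta/\nu .$$

The next result matches Proposition 2 up to constant factors in the excess over $1/2$ and ten additional rules.

**Proposition 3.** *For all $k\ge10$ and $n\ge1$, some oblivious list of at most $k$ anonymous monotone rules has guarantee $\frac12+(8n)^{-1/(k-9)}/2000$.*

**Proposition 4.** *For $0<\varepsilon\le1/6$, some oblivious list of $O(\varepsilon^{-1}\log(n/\varepsilon))$ anonymous monotone rules has guarantee $2/3-\varepsilon$.*

Propositions 2 and 4 immediately give the following.

**Corollary 1.** *For fixed $\rho\in(1/2,2/3)$, the smallest oblivious list with guarantee $\rho$ has $\Theta(\log n)$ rules. In particular, no finite list has a guarantee above $1/2$ for all $n$.*

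## 5. Tailored Lists

### 5.1. The threshold at two thirds

The logarithm in Corollary 1 disappears once the rules know the capacity.

**Proposition 5.** *For $0<\varepsilon\le1/6$ and $d>0$, some list of $O(1/\varepsilon)$ anonymous rules has guarantee $2/3-\varepsilon$ on every constraint of capacity $d$, for every $n$.*

Knowing the weights as well does not take a bounded list beyond $2/3$.

**Proposition 6.** *(i) For $n\ge5$, there is a constraint on which no list of anonymous rules has a guarantee above $2/3+1/n$.*

*(ii) For $0<\delta\le1/3$ and every $n$, there is a constraint on which every list with guarantee $2/3+\delta$ has more than $\log_2(\delta n)-2$ rules.*

### 5.2. Nearly exact guarantees

To approach the optimum, a rule should place a good selection of large items first. After rounding profits, we may select the lightest items of each profit class, so one weight threshold per class describes the selection. Guessing the thresholds separately costs a factor of $n$ for each class used. The next lemma shows that logarithmically many such guesses are enough.

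**Lemma 3.** *Let $\omega_1,\dots,\omega_n>0$ have pairwise distinct subset sums, let $N\ge2$ be an integer, and put $s=\lfloor2\log_2N\rfloor$. There is a set $\mathcal T$ of at most $n^{2s}(9^s+2)^N$ vectors in $[-\infty,\infty]^N$ with the following property. For all $L^*\subseteq J\subseteq\{1,\dots,n\}$ and all $p\in\{1,\dots,N\}^J$, there is $\tau\in\mathcal T$ such that*

$$L=\{i\in J:\ \omega_i\le\tau_{p_i}\}$$

*satisfies $p(L)=p(L^*)$ and $\omega(L)\le\omega(L^*)$.*

The set $\mathcal T$ does not depend on $J$ or $p$. Thus one list serves all the profit vectors that the leader's decisions can produce.

**Proposition 7.** *For $0<\varepsilon\le1/2$, every constraint admits a list of at most $2^{O(\varepsilon^{-2}\log(1/\varepsilon))}\,n^{O(\log(1/\varepsilon))}$ rules with guarantee $1-\varepsilon$.*

**Proposition 8.** *Let $2\le m\le n$ be integers, and let $\varepsilon\ge0$ satisfy $(m^2+1)2^m\varepsilon\le1$. There is a constraint with $n$ items on which every list with guarantee $1-\varepsilon$ has at least $\lfloor n/m\rfloor^m/n^2$ rules.*

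For small fixed $\varepsilon$ and large $n$, one may take $m$ of order $\log(1/\varepsilon)$. The exponent of $n$ in Proposition 7 is therefore optimal up to a constant factor. For $n\ge6$, taking $\varepsilon=0$ and $m=\lfloor n/3\rfloor$ shows that matching the exact follower can require $3^{\lfloor n/3\rfloor}/n^2$ rules.

## 6. Conclusion

In zero-sum bilevel knapsack problems, a leader who hedges against the two classical greedy followers loses at most 100% against an exact one. No finite list fixed for all instance sizes improves this bound. Logarithmically many rules bring it arbitrarily close to 50%, and so does a bounded number of rules that know the capacity. A small relative loss $\varepsilon$ takes $n^{\Theta(\log(1/\varepsilon))}$ tailored rules in the worst case.

Two questions remain open. We do not know whether polylogarithmically many rules can achieve a fixed guarantee above $2/3$. We also do not know the exponent for oblivious lists with guarantee $1-\varepsilon$, which lies between order $\log(1/\varepsilon)$ and order $1/\varepsilon$.

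## Appendix. Proofs

In the proofs of Propositions 3, 4, 5 and 7, we first delete the items with $c_i\le0$ or $w_i>d$, which changes no rule's output. We may assume that some item remains. We then choose units so that $\mathrm{OPT}=d=1$, and fix an optimal set $X^*$. A change of units rescales the offsets but preserves (2), which is the only property of the offsets that we use.

**Proof of Proposition 1.** Since $t\ge0$, the guarantee gives $\rho F\le F_{\mathcal H}\le F$ on $\mathcal Y$. The first assertion follows.

For the second, take $c$ and $\gamma$ with $\max_hv_h(c)<\gamma<\rho\,\mathrm{OPT}(c)$, and take an item $i$ with $w_i\le d$. For $y\in\{0,1\}$, let $c(y)=(1-y)c+y\gamma\mathbf e_i$, where $\mathbf e_i$ is the $i$th unit vector. Every rule earns $\gamma$ at $y=1$, so $y_{\mathcal H}=0$. Hence $f^*=\gamma$ and $F(y_{\mathcal H})=\mathrm{OPT}(c)>f^*/\rho$. ■

**Proof of Proposition 2.** Let $a=\lfloor n^{1/(k+1)}/4\rfloor$. If $a<2$, the claimed bound exceeds $1$. Otherwise $a\ge n^{1/(k+1)}/6$, and it suffices to find an instance on which every rule of a given list earns less than $(1/2+1/a)\mathrm{OPT}$.

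Put $N=a^{k+1}$ and $K=(k+1)2^k$. Reserve the indices $1,\dots,k+1$ and a pool of $KN+1$ further indices. This is possible because $k+2+KN\le(4a)^{k+1}\le n$. For $u\in\{0,\dots,K\}$, put $W_u=(2N)^{u+1}$ and define the triples

$$e(i,u)=(i,\,a^i,\,W_u)\quad(1\le i\le k+1),\qquad s(\ell,u)=(\ell,\,1,\,W_u/N)\quad(\ell\text{ in the pool}).$$

Let $\pi_h(\ell,u)$ be the least $i$ such that $e(i,u)$ precedes $s(\ell,u)$ in rule $h$, or $\infty$ if there is none. For each $(\ell,u)$, choose $j\in\{1,\dots,k+1\}$ different from all of the at most $k$ values $\pi_h(\ell,u)$. Let $A=\{h:\pi_h(\ell,u)<j\}$, and call $(j,A)$ the *type* of $(\ell,u)$.

There are at most $K$ types. For each $u$, choose a type shared by a set $L_u$ of $N+1$ pool indices. Two values $u<v$ have the same chosen type $(j,A)$. Fix $\ell_0\in L_v$, and consider the instance with capacity $W_v+W_u$ and the following items:

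- the item $b=e(j,v)$;
- the *blocker* $s(\ell_0,v)$, whose weight exceeds $W_u$;
- the *fillers* $e(i,u)$ for $i<j$;
- a set $S$ of $a^j$ items $s(\ell,u)$ with $\ell\in L_u\setminus\{\ell_0\}$.

All unused indices receive profit zero. Since $w(S)\le W_u$, we have $\mathrm{OPT}\ge2a^j$.

Suppose that rule $h$ packs $b$. The items other than $b$ weigh at most $(k+1)W_u+W_v/N<W_v$ in total, so every item preceding $b$ is packed. The blocker does not fit together with $b$, so it comes after $b$ and is rejected. Thus $\pi_h(\ell_0,v)\le j$, and the choice of $j$ gives $h\in A$.

Since every $(\ell,u)$ with $\ell\in L_u$ also has type $(j,A)$, each item of $S$ is preceded by a filler. The first filler therefore precedes all of $S$. When it is scanned, at most $b$ has been packed, so it fits. Together with $b$ it fills the knapsack, and no item of $S$ is packed.

Hence every rule misses either $b$ or all of $S$. It earns at most

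$$a^j+\sum_{i=0}^{j-1}a^i<a^j\Big(1+\frac1{a-1}\Big)\le2a^j\Big(\frac12+\frac1a\Big).\qquad■$$

**Proof of Lemma 1.** The quantity $c_i-r_qw_i$ is nonnegative on $P$ and nonpositive on $Q\setminus P$. Therefore $c(Q)-r_qw(Q)\le c(P)-r_qw(P)$, which gives (3). Part (a) follows from $R-w(P)<w_q$. For (b), multiply (3) by $w(P)$ and use $r_qw(P)\le c(P)$. ■

**Proof of Lemma 2.** The rule first packs the lightest item of profit at least $\theta$, and it packs no second such item. The remaining capacity is at least $d-w_b\ge w(S)$. It then scans the items with profits in $[\theta/\nu,\theta)$ by ratio. All items of $S$ have profit below $\theta$, because they fit together with $b$. Those of profit below $\theta/\nu$ contribute at most $n\theta/\nu$. Apply Lemma 1 to the others. ■

**Proof of Proposition 3.** Put $\lambda=(8n)^{1/(k-9)}$, $\varepsilon=1/(2000\lambda)$ and $\sigma=1+5\varepsilon$. Note that $\sigma(1/2-\varepsilon)\ge1/2+\varepsilon$. The list consists of:

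- the profit and ratio rules;
- the two rules $C(\cdot,\sigma^2)$ with step $\sigma$;
- four *two-stage rules*, which order by decreasing $\lfloor r_i\rfloor_{\varphi,256}$, with $\varphi\in\{1,16\}$, and then by one of these two class rules;
- the family $T(\cdot,4\lambda,2n)$ with step $\lambda$, which has $\log(8n\lambda)/\log\lambda=k-8$ rules.

These $k$ rules are anonymous and monotone. Suppose that all of them earn less than $1/2+\varepsilon$.

*Step 1: $X^*$ contains an item of profit close to $1/2$.* By the profit rule, all profits are below $1/2+\varepsilon$. Let $b$ be the first item of $X^*$ that the ratio rule rejects, let $P$ be the set packed before it, and let $S=X^*\setminus\{b\}$. Lemma 1(a) gives $c(P)+c_b\ge1$. Hence

$$c_b,\ c(P),\ c(S)\in(1/2-\varepsilon,\ 1/2+\varepsilon).$$

In particular, the ratio rule earns less than $2\varepsilon$ after rejecting $b$.

*Step 2: every item of $S$ has profit below $6\varepsilon$.* Use (2) to choose a class rule with offset $\theta_1\in((1/2-\varepsilon)/\sigma,\,1/2-\varepsilon]$. Then $\theta_1>1/2-4\varepsilon$, and the highest nonempty class is $[\theta_1,\sigma^2\theta_1)$, which contains $b$. The rule first packs an item $b'$ with $c_{b'}\ge\theta_1$ and $w_{b'}\le w_b$.

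Let $i\in S$. If $i\ne b'$, then $i$ fits together with $b'$. If $i=b'$, then $b$ does. In either case the rule packs a second item whose class is at least that of $i$. Thus $\theta_1+c_i/\sigma^2<1/2+\varepsilon$, which gives $c_i<5\varepsilon\sigma^2<6\varepsilon$.

*Step 3: $w_b>3/4$.* Suppose not. Then $w(P)>1/4$, so $1/4<r_b\le c(P)/w(P)<4$. Take the two-stage rule with offsets $\varphi\in(1/64,1/4]$ and $\theta_1$. The ratio class of $b$ is $[\varphi,256\varphi)$. Items in higher ratio classes have ratio above $4$, so those that are packed weigh less than $1/4$ in total.

The first item $b''$ in the ratio class of $b$ has profit at least $\theta_1$ and weight at most $w_b\le3/4$. It is therefore packed, and the other packed items earn less than $5\varepsilon$. By Step 2, $b''\notin S$.

The items of $S$ with ratio at least $1/4$ have total profit above $1/4-\varepsilon$, so one of them is rejected. Its weight is below $24\varepsilon$. At that moment, the packed items other than $b''$ weigh more than $1/4-24\varepsilon>1/5$, and all have ratio at least $\varphi>1/64$. They earn more than $1/320>5\varepsilon$, a contradiction.

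*Step 4: every item of profit at least $10\varepsilon$ weighs more than $1/2$.* Put $R=1-w(P)$. By (3) and Step 3,

$$R\ge\frac{w_b\,(1-c(P))}{c_b}>\frac{3}{4\sigma}>\frac23 .$$

Suppose that $c_i\ge10\varepsilon$ and $w_i\le1/2$. If $i\notin P$, let $Q=\{i\}$. If $i\in P$, let $Q=S\setminus P$. In the latter case $i\notin S$ by Step 2, so $c(Q)\ge c(S)-c(P)+c_i>8\varepsilon$, and $w(Q)\le1-w_b<1/4$.

In both cases, $Q$ is disjoint from $P\cup\{b\}$, $c(Q)\ge8\varepsilon$ and $w(Q)\le1/2$. All items of $Q$ follow $b$ in the ratio order, since an earlier one would have fitted and would belong to $P$. After $b$, the ratio rule continues with capacity $R$. It either packs all of $Q$ or, by Lemma 1(b), earns at least $c(Q)(R-1/2)/R>2\varepsilon$. Both alternatives contradict Step 1.

*Step 5: a threshold rule succeeds.* Choose one with offset $\theta\in(1/(4\lambda),1/4]$. Then $\theta>500\varepsilon$ and $4\lambda\theta>1$. By Step 4, no two items of profit at least $\theta$ fit together. By Lemma 2 and Step 2, the rule earns at least

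$$\theta+(1/2-\varepsilon)-6\varepsilon-\theta/2>1/2+\varepsilon,$$

a contradiction. ■

**Proof of Proposition 4.** Take the profit rule, the ratio rule, and the family $T(\cdot,4,2n/\varepsilon)$ with step $1+\varepsilon$. This list has the stated size.

Suppose that the first two rules earn less than $2/3$. Then all profits are below $2/3$. By Lemma 1(a), the first item $b$ of $X^*$ rejected by the ratio rule has $c_b>1/3$. Let $\theta_0$ and $\theta$ be the largest offsets of the family not exceeding $1/3$ and $c_b$, respectively. By (2),

$$\theta\ge\theta_0,\qquad2\theta_0\ge2/3-\varepsilon,\qquad\theta\ge c_b-2\varepsilon/3. \tag{4}$$

All profits are below $4\theta_0$. If two items of profit at least $\theta_0$ fit together, then so do the two lightest such items, and the rule with offset $\theta_0$ earns at least $2\theta_0$. Otherwise, all items of $S=X^*\setminus\{b\}$ have profit below $1/3$. By Lemma 2, the rule with offset $\theta$ earns at least

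$$\theta+(1-c_b)-1/3-\varepsilon\theta/2\ge2/3-\varepsilon.\qquad■$$

**Proof of Proposition 5.** Take the profit rule, the ratio rule, and three families with period $32$ and step $1+\varepsilon$:

- the class rules $C(\theta,32)$;
- the *heavy-first rules*, which scan the items of weight above $d/2$ in the order of $C(\theta,32)$, and then the others by ratio;
- the *boosted rules*, which rate item $i$ by $2r_i$ if $d/3<w_i\le d/2$ and $c_i<2\lfloor c_i\rfloor_{\theta,32}$, and by $r_i$ otherwise.

Suppose that the first two rules earn less than $2/3$. Define $b$, $S$, $\theta_0$ and $\theta$ as in the previous proof, so that (4) holds. By Lemma 1(b), the set packed by the ratio rule before $b$ weighs less than $2/3$, so $w_b>1/3$. If two items of profit at least $\theta_0$ fit together, then $C(\theta_0,32)$ earns at least $2\theta_0$. Assume that no two do. Then all items of $S$ have profit below $1/3$.

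(*i*) Suppose that $w_b>1/2$. The heavy-first rule with offset $\theta$ packs exactly one heavy item, of profit at least $\theta$ and weight at most $w_b$. The items of $S$ are not heavy, and $S$ fits in the remaining space. By Lemma 1, the rule earns at least $\theta+(1-c_b)-1/3\ge2/3-\varepsilon$.

(*ii*) Suppose that $w_b\le1/2$, and take the boosted rule with offset $\theta$. Item $b$ is boosted and has rating above $4/3$. Any other boosted item fits together with $b$, so its profit is below $\theta$, and hence below $2\theta/32<1/24$. Its rating is therefore below $1/4$.

If $b$ is rejected, the items packed before it weigh more than $1/2$ and have ratio above $4/3$, so they earn more than $2/3$. If $b$ and all items of $S$ with ratio at least $1/4$ are packed, the rule earns at least $3/4$.

In the remaining case, $b$ is packed and there is a first rejected item $q\in S$ with $r_q\ge1/4$. Let $P$ consist of the items other than $b$ that are packed before $q$. Items other than $b$ with rating at least $1/4$ are not boosted. Hence the items of $P$ have ratio at least $r_q$, and every item of $S$ with ratio above $r_q$ lies in $P$. Also, $w(P)\le1-w_b<w(P)+w_q$. Lemma 1(a) with $Q=S$ and $R=1-w_b$ gives $c_b+c(P)\ge1-c_q>2/3$. ■

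**Proof of Proposition 6.** For an integer $m\ge2$, take capacity $2m$, two large items with (profit, weight) equal to $(m+1,m)$, and $m+1$ small items $(2,1)$. The optimum is at least $3m+1$. A rule that places all items of one kind before all items of the other earns exactly $2m+2$. Its fraction of the optimum is at most

$$\frac{2m+2}{3m+1}=\frac23+\frac4{9m+3}. \tag{5}$$

Every anonymous rule is of this form. Taking $m=n-3$ proves (i).

For (ii), let $m=\lceil1/(2\delta)\rceil$. Then (5) is below $2/3+\delta$, and $m+1\le2/\delta$. Take capacity $2m$, with $\lfloor n/2\rfloor$ items of weight $m$ and the others of weight $1$. Consider a list of $k\le\log_2(\delta n)-2$ rules. There are at least $2^k(m+1)$ items of each kind. Keep exactly that many, with profits $m+1$ and $2$ as above.

Process the rules one at a time. If $2u$ items of each kind remain, scan them in the order of the current rule until $u$ items of one kind have appeared. Keep these, together with $u$ later items of the other kind. At the end, $m+1$ items of each kind remain, and every rule places one kind entirely before the other. Keep two large items and all $m+1$ small ones, and set all other profits to zero. Then (5) bounds every rule. ■

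**Proof of Lemma 3.** To form a vector of $\mathcal T$, choose $2s$ indices, with repetition allowed. Let each coordinate be $\pm\infty$ or a combination of the corresponding values $\omega_i$ with coefficients in $\{-1,0,1\}$. This gives at most $n^{2s}(9^s+2)^N$ vectors.

Given $J$, $p$ and $L^*$, let $L\subseteq J$ be the unique set that minimizes $\omega(L)$ subject to $p(L)=p(L^*)$. For $j\in\{1,\dots,N\}$, call $\{i\in J:p_i=j\}$ *class* $j$. By minimality, the items of $L$ in each class are its lightest ones with respect to $\omega$. If $L$ contains all or none of class $j$, take $\tau_j=+\infty$ or $-\infty$, respectively.

Call the other classes *split*. For a split class $j$, let $\alpha_j$ be the largest value of $\omega$ on its items in $L$, and let $\beta_j>\alpha_j$ be the smallest value on its items outside $L$. We need $\tau_j\in[\alpha_j,\beta_j)$.

Let $A$ and $B$ be disjoint nonempty sets of split classes with $\sum_{j\in A}j=\sum_{j\in B}j$. Then

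$$\alpha(A)<\beta(B). \tag{6}$$

Indeed, remove from $L$ its heaviest item in each class of $A$, and add the lightest missing item of each class of $B$. This preserves $p(L)$, so it must increase $\omega(L)$.

Scan the split classes in nondecreasing order of the *gap* $\beta_j-\alpha_j$. Starting from $D=\emptyset$, add $j$ to $D$ whenever the set of integers $D\cup\{j\}$ has pairwise distinct subset sums. Since $2^{|D|}\le N(N+1)/2+1\le N^2$, we have $|D|\le s$. For $j\in D$, take $\tau_j=\alpha_j$.

Now let $j\notin D$ be split. There are disjoint sets $A,B\subseteq D$ of classes scanned before $j$ such that $j+\sum_{i\in A}i=\sum_{i\in B}i$. Applying (6) in both directions gives

$$\alpha(B)-\beta(A)<\beta_j\qquad\text{and}\qquad\beta(B)-\alpha(A)>\alpha_j.$$

Pass from $\alpha(B)-\beta(A)$ to $\beta(B)-\alpha(A)$ by changing one term at a time. Each step increases the value by the gap of an earlier class, which is at most $\beta_j-\alpha_j$. The first value that is at least $\alpha_j$ therefore lies in $[\alpha_j,\beta_j)$. Take it as $\tau_j$.

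Every finite coordinate of $\tau$ is a combination, with coefficients in $\{-1,0,1\}$, of the at most $2s$ values $\alpha_i,\beta_i$ with $i\in D$. Hence $\tau\in\mathcal T$. ■

**Proof of Proposition 7.** Put $E=\lceil3/\varepsilon\rceil$, $N=2E^2$ and $\Lambda=2En$. Let $\omega_i=w_i+\eta2^i$, where $\eta>0$ is so small that $w(A)<w(B)$ implies $\omega(A)<\omega(B)$. Then $\omega$ has distinct subset sums, and $\omega(A)\le\omega(B)$ implies $w(A)\le w(B)$. Let $\mathcal T$ be given by Lemma 3.

For $\tau\in\mathcal T$ and an offset $\theta$, define a rule as follows. It scans the profit windows $[\theta\Lambda^z/n,\,2E\theta\Lambda^z)$ in decreasing order of $z$. Within a window, it first scans the items with

$$c_i\ge\theta\Lambda^z\quad\text{and}\quad\omega_i\le\tau_{p_i},\qquad\text{where }p_i=\lfloor Ec_i/(\theta\Lambda^z)\rfloor\in\{1,\dots,N\}.$$

It then scans the other items of the window by ratio. With offsets of step $2$, the list has at most $\lceil\log_2\Lambda\rceil\,|\mathcal T|$ rules, which is within the stated bound.

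Given the profits, choose $\theta\in(1/(2E),1/E]$. All profits are at most $1<2E\theta$. Let $J=\{i:c_i\ge\theta\}$ and $L^*=X^*\cap J$, and take $\tau$ and $L$ from Lemma 3. The corresponding rule scans $L$ first, and it packs all of $L$ because $w(L)\le w(L^*)$. Rounding loses less than $\theta/E\le c_i/E$ on each item $i\in J$, so

$$c(L)\ge\frac\theta E\,p(L)=\frac\theta E\,p(L^*)\ge\Big(1-\frac1E\Big)c(L^*).$$

The set $X^*\setminus L^*$ fits in the remaining space, and all its items have profit below $\theta$. Those of profit below $\theta/n$ contribute at most $\theta$. By Lemma 1, the ratio scan earns at least $c(X^*\setminus L^*)-2\theta$. The total is at least $1-3/E\ge1-\varepsilon$. ■

**Proof of Proposition 8.** Put $M=m2^m$ and $\gamma_i=M+2^{i-1}$ for $1\le i\le m$, and let $B=\sum_i\gamma_i=mM+2^m-1$. The hypothesis gives $\varepsilon B<1$.

The only multiset of the numbers $\gamma_i$ with sum $B$ contains each of them once. Indeed, fewer than $m$ terms sum to less than $mM$, and more than $m$ terms sum to more than $B$. Furthermore, $m$ powers of two with sum $2^m-1$ must be distinct. Otherwise, repeatedly merging equal powers would give a binary expansion of $2^m-1$ with fewer than $m$ ones.

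Let $u=\lfloor n/m\rfloor$. The coordinate sum takes at most $mu\le n$ values on $\{0,\dots,u-1\}^m$. Hence some set $Z$ of at least $u^m/n$ such vectors has a common sum $\xi<mu$. Create items $(i,a)$ for $1\le i\le m$ and $0\le a<u$, with weights $\gamma_i+a/(mu)$, and let $d=B+\xi/(mu)$. The remaining $n-mu$ items have weight $1$ and will always have profit zero.

For $z\in Z$, give item $(i,a)$ profit $\gamma_i$ if $a\ge z_i$, and profit zero otherwise. A feasible set of profitable items has integer profit below $B+1$. If its profit is $B$, then it contains one item $(i,a_i)$ for each $i$, with $a_i\ge z_i$ and $\sum_ia_i\le\xi$. It is therefore the set $X_z=\{(i,z_i):1\le i\le m\}$, which is feasible. Since $(1-\varepsilon)B>B-1$, a list with guarantee $1-\varepsilon$ must contain a rule that outputs $X_z$.

Any $m-1$ items fit together. Thus a rule that outputs $X_z$ scans $m-1$ items of $X_z$ before every other profitable item. Call the remaining item of $X_z$ its *last item*.

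Suppose that one rule outputs $X_z$ and $X_{z'}$ on the instances $z\ne z'$, with the same last item. The two vectors have equal sums, so there are $i$ and $j$ with $z_i<z'_i$ and $z_j>z'_j$. Neither is the coordinate of the last item. The items $(i,z'_i)$ and $(j,z_j)$ have profits $\gamma_i$ and $\gamma_j$ in both instances, so the rule orders them in the same way in both.

In instance $z$, however, $(j,z_j)$ is among the first $m-1$ items and $(i,z'_i)\notin X_z$, so $(j,z_j)$ comes first. In instance $z'$, the same argument puts $(i,z'_i)$ first. This is a contradiction.

Each rule therefore outputs $X_z$ for at most $n$ vectors $z\in Z$, and the list has at least $|Z|/n\ge u^m/n^2$ rules. ■
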